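# A Rate–Distortion Law for Tracking Regression Parameters, With Applications to Slow Markov Chains With Exponentially Many States

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-varying parameter is observed through one linear measurement per instant in Gaussian noise. The one-dimensional projections of the regressors are assumed to have bounded conditional second moments and densities. We show that the optimal tracking error, measured as the geometric mean of noise variance plus squared error, is determined by a rate–distortion function of the parameter process. The formula holds up to a factor that depends only on the regressor bounds and on the mean logarithmic size of the parameter increments. It holds in every dimension and needs no Markov property. For binary parameters that change one coordinate at a time, with probability at most $\varepsilon<1/2$ per sample and with coordinate rate bounds of bounded sum, the formula reduces to $e^{2H}$, where $H$ is the entropy rate. For the slow Markov chain that describes the activity of $K$ users, the optimal error is therefore of order $K^{2\varepsilon}$, while every linear tracker has mean-square error at least $\varepsilon K/12$. For standard Gaussian regressors and $\varepsilon$ below a small absolute constant, we construct a tracker for this $2^K$-state chain with mean-square error $K^{2\varepsilon+o(1)}$ and an average cost of $K^{1+2\varepsilon+o(1)}$ operations per sample.

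**Index Terms**—Adaptive filtering, entropy rate, hidden Markov model (HMM), hypermodel, least mean squares (LMS), rate–distortion function, slow Markov chain, user activity detection.

## I. INTRODUCTION

This paper concerns the tracking of a parameter that moves at random and is seen through noisy linear measurements. The law of the parameter process is called the hypermodel. We ask how small the tracking error can be for a given hypermodel, and how much computation is needed to approach that limit.

Tracking theory usually fixes an algorithm and evaluates its error [2], [3]. Yin and Krishnamurthy [1] did so for the LMS algorithm and a Markov chain with transition matrix $I+\varepsilon Q$. They chose LMS because the state space in their applications is too large for the optimal HMM filter. This leaves open what the optimal filter would achieve on such a state space, and whether a cheap algorithm can match it. The optimal error is known for Gauss–Markov hypermodels, and for a fixed finite chain as $\varepsilon\to0$, where it has order $\varepsilon\log(1/\varepsilon)$ [4], [5]. Recent analyses of low-complexity filters [6], [7] also keep the state space fixed. The next two examples fall outside these results.

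*Example 1: (Activity of Many Users.)* Let $\theta_n\in\{0,1\}^K$ indicate which of $K$ users are active, and let the regressor hold their known pilot chips. At each instant, with probability $\varepsilon$, a uniformly chosen user switches on or off. This is a slow Markov chain with $2^K$ states, and a simple version of the dynamic multiuser problems of [1], [8].

One could try to recover the changes by sparse regression; see [9], [10] for dynamic compressed sensing. However, a window of $n$ samples contains about $k=\varepsilon n$ changes. The standard efficient methods need order $k\log(K/k)$ samples, which exceeds $n$ whenever $k=o(K)$. For a static signal there is evidence that this requirement is a computational barrier [11].

*Example 2: (General Slow Hypermodels.)* A chain with infrequent jumps may have many states, placed arbitrarily in a space of high dimension. Its holding times may also fail to be geometric, as in the semi-Markov models proposed for study in [1, Sec. VI]. The filtering equations then give little indication of the size of the error.

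*Main Results:* Let $\sigma^2$ be the noise variance, and let $\sigma^2+D^*$ be the least attainable geometric mean of $\sigma^2+|\theta_n-\hat\theta_n|^2$. The noise is Gaussian, and the regressors satisfy the moment and density bounds in (A1) below.

i) For every hypermodel whose increments have bounded mean logarithmic size,
$$\sigma^2+D^*\;\asymp\;\inf_{d\ge0}\,(\sigma^2+d)\,e^{2R(d)}$$
(Theorem 5). Here $R$ is the ordinary, noncausal rate–distortion function for the same geometric-mean criterion. The constants are explicit and do not depend on the dimension. For stationary parameters in a known finite set, the upper bound is attained without knowledge of the hypermodel.

ii) Suppose that a binary parameter changes one coordinate at a time, with probability at most $\varepsilon<1/2$, and that the coordinate rates have upper bounds of bounded sum. Then $\sigma^2+D^*\asymp e^{2H}$, where $H$ is the entropy rate (Theorem 9). In Example 1 this is $K^{2\varepsilon}$.

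iii) Suppose in addition that the regressors are standard Gaussian, that each coordinate rate is at most $1/K$, and that $\varepsilon$ is below a small absolute constant. For every $\gamma\in(2\varepsilon,1/4]$ and large $K$, a tracker built from block LMS steps has mean-square error at most $K^\gamma$ at an average cost of $O(K^{1+\gamma})$ per sample (Theorem 10). It needs no initial estimate, and the bound holds at all times after a transient. In Example 1 the exponent $2\varepsilon$ is optimal.

iv) In Example 1, LMS, iterate-averaged LMS, recursive least squares, and the Kalman filter all have mean-square error at least $\varepsilon K/12$ (Proposition 14).

Several ingredients have known antecedents. Duncan [12] related causal error to mutual information in the additive white-noise channel, and Zakai and Ziv [13] used rate–distortion theory to bound filtering errors from below. Our Lemmas 6 and 7 are versions of the change-of-measure bounds of Haussler and Opper [14] and Zhang [15] for static estimation. For a static vector with independent entries at fixed signal-to-noise ratio, exact large-system formulas were proved in [16], [17]. In particular, [16] identifies the information in a new sample with $\frac12\log(1+\text{error}/\sigma^2)$. The algorithm borrows from successive decoding of superposition codes [18], from the decoding front of spatial coupling [19], and from iterative thresholding [20]. In [18] and [19] the decoding order comes from a designed power or measurement profile. Here the regressors are identically distributed, and the order comes from the times of the jumps.

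Section II states the problem. Section III proves the rate–distortion law. Section IV proves the entropy law and analyzes the algorithm. Section V returns to the examples, and Section VI discusses limitations. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $x(j)$ is the $j$th coordinate of $x$, and $x^T=(x_1,\dots,x_T)$. Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. FORMULATION

The observations are $Z_n=(\varphi_n,y_n)$, $n\ge1$, where $\varphi_n,\theta_n\in\mathbb R^r$ and
$$y_n=\varphi_n'\theta_n+e_n. \tag{1}$$

*Assumptions on the Signals:*

**(A1)** The processes $\{\theta_n\}$, $\{\varphi_n\}$, $\{e_n\}$ are mutually independent, and the $e_n$ are independent $N(0,\sigma^2)$ variables. Given $\varphi^{n-1}$, for every unit vector $u$, the variable $\varphi_n'u$ has second moment at most $1$ and a density bounded by $M$.

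*Assumptions on the Hypermodel:*

**(A2)** $E\log(1+|\theta_n|)<\infty$ for each $n$. With $b_n=E\log(1+|\theta_{n+1}-\theta_n|/\sigma)$,
$$\beta:=\limsup_{T\to\infty}\frac1T\sum_{n\le T}b_n<\infty .$$

*Remark 3:* The regressors may be dependent and non-Gaussian. Independent $N(0,I)$ regressors satisfy (A1) with $M=(2\pi)^{-1/2}$. If the parameter jumps with probability at most $\varepsilon$, by at most $b\sigma$, then $\beta\le\varepsilon\log(1+b)$. The parameter itself need not be bounded or stationary.

*Tracking Error:* A tracker is a sequence $\hat\theta_n$ of functions of $Z^{n-1}$ and of an independent random seed. Define
$$\rho(x)=\tfrac12\log\Big(1+\frac{|x|^2}{\sigma^2}\Big),\qquad 
\mathcal E=\limsup_{T\to\infty}\frac1T\inf_{\hat\theta}\sum_{n\le T}E\rho(\theta_n-\hat\theta_n), \tag{2}$$
and let $D^*=\sigma^2(e^{2\mathcal E}-1)$.

*Remark 4:* By Jensen's inequality, every tracker satisfies $\limsup_T T^{-1}\sum_{n\le T}E|\theta_n-\hat\theta_n|^2\ge D^*$. Section VI explains why the general law uses the geometric mean.

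*Rate–Distortion Function:* Let $R_T(d)$ be the infimum of $T^{-1}I(\theta^T;\xi^T)$ over all random sequences $\xi^T$ with $T^{-1}\sum_{n\le T}E\rho(\theta_n-\xi_n)\le\frac12\log(1+d/\sigma^2)$. No causality is required of $\xi$. Put
$$\mathcal R=\limsup_{T\to\infty}\frac1T\inf_{\xi}\Big\{I(\theta^T;\xi^T)+\sum_{n\le T}E\rho(\theta_n-\xi_n)\Big\}. \tag{3}$$
Then
$$\sigma^2e^{2\mathcal R}=\limsup_{T\to\infty}\ \inf_{d\ge0}\,(\sigma^2+d)e^{2R_T(d)},$$
which is the precise meaning of the formula in i). The quantity $\mathcal R$ depends only on the hypermodel and on $\sigma$.

Finally, let $I_T=I(\theta^T;Z^T)$ and $\mathcal I=\limsup_T I_T/T$. With $h$ denoting differential entropy, the chain rule and (A1) give
$$I_T=\sum_{n\le T}\Big[h(y_n\mid\varphi_n,Z^{n-1})-\tfrac12\log(2\pi e\sigma^2)\Big]. \tag{4}$$

## III. RATE–DISTORTION ERROR BOUNDS

We compare both $\mathcal E$ and $\mathcal R$ with the information rate $\mathcal I$.

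**Theorem 5:** Assume (A1) and (A2), and let $c_0=\log\big(2e(1+2\pi M^2)\big)$.

a) In every dimension,
$$|\mathcal E-\mathcal R|\le c_0+3\beta . \tag{5}$$

b) If all $\theta_n$ lie in a set of diameter $B\sigma$, then also $D^*\asymp\sigma^2(e^{2\mathcal R}-1)$, with constants that depend only on $B$ and $M$.

c) For each finite set in $\mathbb R^r$ and each $\sigma$, there is one tracker that satisfies
$$\limsup_{T\to\infty} \frac1T\sum_{n\le T}E\rho(\theta_n-\hat\theta_n)\le\mathcal R+c_0+3\beta$$
for every stationary hypermodel on that set.

Part a) is informative when the error is large compared with the noise. Part b) covers small errors on a bounded state space.

In the rest of this section we scale so that $\sigma=1$. Let $g$ be the standard normal density, and put
$$A=\Big(M^2+\frac1{2\pi}\Big)^{1/2},\qquad c_1=\log A+\tfrac12\log(2\pi e),$$
so that $c_0=2c_1+\log2$. The triangle inequality gives
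$$\rho(x+v)\le\rho(x)+\log(1+|v|). \tag{6}$$
Given the past regressors and noises, and for a fixed vector $v$, the density of $e_n+\varphi_n'v$ is at most $\min\{(2\pi)^{-1/2},M/|v|\}$. Hence, conditionally,
$$e_n+\varphi_n'v\ \text{ has second moment}\le e^{2\rho(v)}\ \text{ and density}\le Ae^{-\rho(v)}. \tag{7}$$
In particular, the conditional mean of $g(e_n+\varphi_n'v)$ is at most $Ae^{-\rho(v)}$.

**Lemma 6:** Let $P$ be the hypermodel and $\Pi$ any law on parameter sequences. Draw $\hat\theta_{n+1}$ from the posterior law of $\theta_n$ given $Z^n$, computed under the prior $\Pi$. Then
$$\sum_{n\le T}E\rho(\theta_n-\hat\theta_{n+1})\le I_T+\mathrm{KL}(P_{\theta^T}\|\Pi_{\theta^T})+c_1T .$$

*Proof:* Let $\pi_n$ be the law of $\theta_n$ given $Z^{n-1}$ under $\Pi$, and let $p_n=\int g(y_n-\varphi_n'x)\,\pi_n(dx)$. By Bayes' rule and Jensen's inequality, the mean of $\rho(\theta_n-\hat\theta_{n+1})$ over the random draw is at most
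$$\log\int e^{\rho(\theta_n-x)}g(y_n-\varphi_n'x)\,\pi_n(dx)-\log p_n .$$
By (7), the integral has conditional mean at most $A$ given $\theta$ and $Z^{n-1}$. The first term therefore has mean at most $\log A$. By (4),
$$-\sum_{n\le T}E\log p_n=I_T+\tfrac T2\log(2\pi e)+\mathrm{KL}(P_{Z^T}\|\Pi_{Z^T}).$$
The data processing inequality completes the proof. ∎

**Lemma 7:** Let $\theta^*$ be a copy of $\theta^T$ drawn independently from its conditional law given $Z^T$. Then
$$I(\theta^T;\theta^*)+\sum_{n\le T}E\rho(\theta_n-\theta_n^*)\le I_T+c_1T .$$

*Proof:* The pair $(\theta^*,Z^T)$ has the law of $(\theta^T,Z^T)$, and $\theta^*$ is independent of $\theta^T$ given $Z^T$. Therefore
$$I_T=I(\theta^*;\theta^T,Z^T)=I(\theta^*;\theta^T)+\mathrm{KL}(\mathbb P\|\mathbb Q). \tag{8}$$
Here $\mathbb P$ is the law of $(\theta^T,\theta^*,Z^T)$. Under $\mathbb Q$, the pair $(\theta^T,\theta^*)$ keeps its law, but $Z^T$ is generated from $\theta^T$ with fresh regressors and noise.

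Put $\Delta_n=\theta_n-\theta_n^*$ and $e_n^*=y_n-\varphi_n'\theta_n^*=e_n+\varphi_n'\Delta_n$, and let
$$f=\sum_{n\le T}\big[\rho(\Delta_n)+\log g(e_n^*)-\log A\big].$$
Applying (7) successively for $n=T,\dots,1$ gives $E_{\mathbb Q}e^f\le1$. The Donsker–Varadhan inequality $E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^f$ then yields $E_{\mathbb P}f\le \mathrm{KL}(\mathbb P\|\mathbb Q)$. Under $\mathbb P$ each $e_n^*$ is standard normal, so $E_{\mathbb P}f=\sum_nE\rho(\Delta_n)-c_1T$. Now use (8). ∎

The converse must allow for errors whose scale is random and unknown. We estimate that scale from the preceding residual.

**Lemma 8:** Let $(\theta,U)$ be independent of the regressors and the noise, and let $a_n$ be a function of $(U,Z^{n-1})$. Then
$$I(\theta^T;Z^T\mid U)\le\sum_{n<T}\big[E\rho(\theta_n-a_n)+2b_n+c_1+\log2\big]+O(1),$$
where the last term does not depend on $T$, $U$, or $\{a_n\}$.

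*Proof:* Use (4) conditionally on $U$. The first entropy in the sum is at most $h(y_1)$, which is finite by (A2). For the others, put
$$s=|y_n-\varphi_n'a_n|,\qquad v=y_{n+1}-\varphi_{n+1}'a_n,\qquad G=e^{\rho(\theta_n-a_n)} .$$
The Cauchy density with center $\varphi_{n+1}'a_n$ and scale $s$ is determined by $(\varphi_{n+1},Z^n,U)$. Since entropy is at most cross-entropy,
$$h(y_{n+1}\mid\varphi_{n+1},Z^n,U)\le\log\pi+E\log(s^2+v^2)-E\log s .$$

Condition on $(\theta,U,Z^{n-1})$. By (6) and (7), the mean of $s^2+v^2$ is at most $2G^2(1+|\theta_{n+1}-\theta_n|)^2$. Also $P(2As/G\le u)\le u$ for $u>0$, so the mean of $-\log s$ is at most $1+\log(2A/G)$. Thus
$$h(y_{n+1}\mid\varphi_{n+1},Z^n,U)\le E\log G+2b_n+\log(4\pi A)+1 .$$
Subtracting $\frac12\log(2\pi e)$ gives the stated summand. ∎

*Proof of Theorem 5:*

*Step 1: Part a).* Lemma 6 with $\Pi=P$, together with (6), gives
$$\mathcal E\le\mathcal I+c_1+\beta. \tag{9}$$
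Lemma 7 gives $\mathcal R\le\mathcal I+c_1$. Apply Lemma 8 first with $a_n=\hat\theta_n$ and $U$ the seed of the tracker. Apply it again with $U=\xi^T$ and $a_n=\xi_n$, using $I_T\le I(\theta^T;\xi^T)+I(\theta^T;Z^T\mid\xi^T)$. The result is
$$\mathcal I\le\min\{\mathcal E,\mathcal R\}+2\beta+c_1+\log2 . \tag{10}$$
These inequalities imply (5).

*Step 2: Part b).* Projecting $a_n$ onto the closed convex hull of the state space can only reduce $|\theta_n-a_n|$. We may therefore assume that $|\theta_n-a_n|\le B$, and on this range $\rho(x)\asymp|x|^2$. Comparing $y_n$ with the density $g(\cdot-\varphi_n'a_n)$ in (4) gives $I(\theta^T;Z^T\mid U)\le\frac12\sum_nE|\theta_n-a_n|^2$. Hence $\mathcal I\le C\min\{\mathcal E,\mathcal R\}$.

By (A1), $|\varphi_n'v|\ge|v|/(4M)$ with conditional probability at least $1/2$. So for $|v|\le B$,
$$E\big[e^{-(\varphi_n'v)^2/8}\mid\varphi^{n-1}\big]\le1-c|v|^2. \tag{11}$$
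Repeat the proof of Lemma 7 with $f=\sum_n[c|\Delta_n|^2+(e_n^2-e_n^{*2})/4]$. Under $\mathbb Q$, averaging $\exp\{(e_n^2-e_n^{*2})/4\}$ over $e_n$ gives $\exp\{-(\varphi_n'\Delta_n)^2/8\}$, so $E_{\mathbb Q}e^f\le1$ by (11). It follows that $I(\theta^T;\theta^*)+c\sum_nE|\Delta_n|^2\le I_T$. Hence $\mathcal R\le C\mathcal I$.

Next draw $\hat\theta_n$ from the law of $\theta_n$ given $Z^{n-1}$. The $n$th term of (4) is the mean divergence of $N(\varphi_n'\theta_n,1)$ from the predictive law of $y_n$. Divergence dominates the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$. By the triangle inequality, that term is at least a quarter of the mean squared Hellinger distance between $N(\varphi_n'\theta_n,1)$ and $N(\varphi_n'\hat\theta_n,1)$. This lower bound equals
$$\tfrac12E\big[1-e^{-(\varphi_n'(\theta_n-\hat\theta_n))^2/8}\big]\ge\tfrac c2E|\theta_n-\hat\theta_n|^2 .$$
Hence $\mathcal E\le C\mathcal I$, and so $\mathcal E\asymp\mathcal R$. Both are at most $\frac12\log(1+B^2)$, which gives b).

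*Step 3: Part c).* On a finite alphabet there is a law $\Pi$ with $\mathrm{KL}(P_{\theta^T}\|\Pi_{\theta^T})=o(T)$ for every stationary $P$ [21]. Use this law in Lemma 6, and then apply (6) and (10). ∎

## IV. ENTROPY LAW AND A LOW-COMPLEXITY TRACKER

We now specialize to binary parameters. Coordinate $j$ *switches* at time $n$ if $\theta_n(j)\ne\theta_{n-1}(j)$.

**(A3)** $\theta_n\in\{0,1\}^K$, and at most one coordinate switches at each time. Given $\theta^{n-1}$, a switch occurs at time $n$ with probability at most $\varepsilon$, and coordinate $j$ switches with probability at most $p_j$. The constants $p_j$ satisfy $\sum_jp_j\le\kappa$.

The switching rates may differ between coordinates and may depend on the whole past. Let $H=\limsup_TH(\theta^T)/T$ be the entropy rate.

### A. Entropy Law

**Theorem 9:** Assume (A1) and (A3) with $\varepsilon<1/2$. Then
$$\sigma^2+D^*\asymp e^{2H},$$
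with constants that depend only on $M,\sigma,\kappa,\varepsilon$, and not on $K$.

*Proof:* We have $\beta\le\log(1+1/\sigma)$ and $\mathcal I\le H$. By (9) and (10), it suffices to prove $\mathcal I\ge H-C$.

Take $\theta^*$ as in Lemma 7, and let $d_n=|\theta_n-\theta_n^*|^2$ be the Hamming distance. Both paths obey (A3), so $|d_{n+1}-d_n|\le2$. Also $\rho(\theta_n-\theta^*_n)\ge\frac12\log(1+d_n)-C$. By Lemma 7 it is therefore enough to show that
$$H(\theta^T\mid\theta^*)\le\frac12\sum_{n\le T}E\log(1+d_n)+CT+C_K, \tag{12}$$
where $C_K$ does not depend on $T$. We do so by encoding $\theta^T$ given $\theta^*$. The code is in the spirit of Elias's interval and rank codes [22].

*Step 1: The code.* The state $\theta_1$ and the switching times cost at most $(K+T)\log2$. Let $\chi_n$ indicate a switch at time $n$. To encode the coordinate that switches, form a list. It begins with the coordinates in which $\theta_{n-1}$ and $\theta^*_{n-1}$ differ. It continues, in chronological order, with the coordinates that $\theta^*$ switches at times $n,n+1,\dots,T$. Let $k(j)$ be the first position of $j$ in the list, with $k(j)=\infty$ if $j$ is absent.

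Put $\alpha=\min\{2,1/(2\varepsilon)\}>1$, and assign to $j$ the subprobability
$$q(j)=\frac13\Big[\frac{k(j)^{-\alpha}}{\sum_{i\ge1}i^{-\alpha}}+\frac{p_j}{\kappa}+\frac1K\Big].$$

Suppose that $j$ switches at time $n$. Let $V_n\in[1,\infty]$ be the time until it next switches in $\theta$. Let $u_n$ be the least $u\ge0$ for which one of the following holds.

1. $n+u\le T$ and $\theta^*_{n+u}(j)=\theta_n(j)$. Then $k(j)\le d_{n-1}+u+1\le d_n+u+3$.
2. $u=V_n$. Then $\log(1/p_j)\le\log u+\log^+(1/(p_jV_n))$. Since $P(V_n\le v\mid\theta^n)\le p_jv$, the last term has conditional mean at most $1$.
3. $n+u=T+1$. This happens for at most one switch of each coordinate, and each such switch costs at most $\log(3K)$.

Bounding $q(j)$ below by the corresponding term in each case gives
$$H(\theta^T\mid\theta^*)\le\alpha\sum_nE\big[\chi_n\log(d_n+u_n+3)\big]+CT+C_K. \tag{13}$$

*Step 2: Removing $u_n$.* The two paths differ in coordinate $j$ throughout $[n,n+u_n)$. Intervals that belong to the same coordinate are disjoint. So at most $d_s$ of the intervals contain $s$, and
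$$\sum_n\chi_n\sum_{s=n}^{n+u_n-1}\frac1{d_s}\le T .$$
Because $d_s\le d_n+2(s-n)$, the inner sum is at least $\frac12\log(1+2u_n/(d_n+3))$. Consequently
$$\sum_n\chi_n\log(d_n+u_n+3)\le\sum_n\chi_n\log(d_n+3)+2T. \tag{14}$$

*Step 3: Replacing $\chi_n$ by $\varepsilon$.* Fix $1\le k\le\log_2K$. Divide $\{1,\dots,T\}$ into consecutive blocks of length $2^k$, the last possibly shorter. If $d_n\ge2^{k+2}$ somewhere in a block, then $d_s\ge2^k$ throughout that block. Writing $N_J$ for the number of switches in block $J$, we get
$$\sum_n\chi_n1\{d_n\ge2^{k+2}\}\le\varepsilon\sum_s1\{d_s\ge2^k\}+\sum_J(N_J-\varepsilon|J|)^+ .$$
By (A3), $N_J-\varepsilon|J|$ is bounded above by a martingale sum of variance at most $|J|$. The last sum therefore has mean at most $T2^{-k/2}+2^{k/2}$.

Now sum over $k$, using
$$\sum_{k\ge1}1\{d\ge2^{k+2}\}\ge\log_2(d+3)-4,\qquad \sum_{k\ge1}1\{d\ge2^k\}\le\log_2(1+d).$$
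This gives
$$\sum_nE[\chi_n\log(d_n+3)]\le\varepsilon\sum_nE\log(1+d_n)+CT+C_K. \tag{15}$$
Since $\alpha\varepsilon\le1/2$, (13)–(15) prove (12). ∎

### B. Tracking Algorithm

The tracker of Lemma 6 requires a posterior law on $2^K$ states. To construct a cheaper one, we assume the following.

**(A4)** Conditions (A1) and (A3) hold, the $\varphi_n$ are independent $N(0,I)$ vectors, and $p_j=1/K$ for all $j$.

**Theorem 10:** There is an absolute constant $\varepsilon_0\in(0,1/8)$ with the following property. Fix $\sigma$, $0<\varepsilon\le\varepsilon_0$, and $\gamma\in(2\varepsilon,1/4]$. For all sufficiently large $K$ there is a tracker, depending only on $K,\varepsilon,\gamma$, such that under (A4)
$$E|\theta_n-\hat\theta_n|^2\le K^{\gamma}\qquad\text{for all }n\ge CK,$$
whatever the initial law. Averaged over $K$ consecutive samples, it uses $O(K^{1+\gamma})$ arithmetic operations per sample. It stores $O(K^2)$ numbers.

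*Remark 11:* The idea is as follows. Suppose that the state at time $t$ is nearly known. In the sample at time $t+u$, the later switches act as noise of variance about $\varepsilon u$. That sample then gives about $1/(2\varepsilon u)$ nats about a switch near time $t$. Over $N$ samples the total is about $(\log N)/(2\varepsilon)$. It reaches the $\log K$ nats needed to identify the coordinate when $N\approx K^{2\varepsilon}$. The difficulty is that the same samples are used many times, and mistakes must not accumulate.

*Parameters:* Let $\eta\in(0,1/4)$ be the absolute constant chosen in Lemma 12, and let $\varepsilon_0=10^{-4}\eta$. Choose $\delta\in(0,1/4)$ so that
$$(1-3\delta)^2\,\Gamma\ge1+\delta,\qquad\text{where }\Gamma=\frac{\gamma}{2(1+\delta)\varepsilon}. \tag{16}$$
Put $\ell_0=\lceil\log^4K\rceil$ and $m=\ell_0^3$. Let $N=2^{k_0}\ell_0$, where $k_0$ is the largest integer for which $N\le K^\gamma$. Finally, set $k(\ell)=\max\{4,\lceil\frac13\log_2(K/\ell)\rceil\}$. For large $K$ we have $4\le k_0\le k(\ell_0)$ and $\ell_0m\le N$.

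*Block LMS Step:* For a reference state $x$ and nonnegative weights $w_s$ with sum one, let
$$G_w(x)=x+\sum_sw_s\varphi_s(y_s-\varphi_s'x).$$
We write $G_J$ when the weights are uniform on an interval $J$. Rounding means replacing each coordinate by the nearer of $0$ and $1$.

*Refinement:* Given $t,\ell,k$, define for $1\le i\le k$ the windows
$$J_i=\big(t+(2^{i-1}-1)\ell,\ t+(2^i-1)\ell\big],\qquad J_{-i}=\big(t-(2^i-1)\ell,\ t-(2^{i-1}-1)\ell\big].$$
Round the vectors $G_{J_{-k}}(x),\dots,G_{J_{-1}}(x),G_{J_1}(x),\dots,G_{J_k}(x)$. For each coordinate this gives a string of $2k$ bits. Replace it by a nearest string, in Hamming distance, that changes value at most once. Output the bit at position $-1$. Call the resulting vector $\mathrm{Ref}(x;t,\ell,k)$.

*Acquisition at Time $t$:* Start from $x=0$. Let $\ell$ run downward through the numbers $2^i\ell_0$, from the smallest one that is at least $2K/\eta$ to $\ell_0$. For each $\ell$, replace $x$ by $\mathrm{Ref}(x;t,\ell,k(\ell))$. Call the result $x_t$. Only samples within distance $C_0K$ of $t$ are used, where $C_0=64/\eta$.

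*Advance to Time $t$:* Let $t$ be a multiple of $\ell_0$. Suppose that estimates $x_{t'}$ are available at the multiples $t'$ of $\ell_0$ in $[t-\ell_0m,t)$.

1. Let $z$ be the rounding of $\ell_0^{-1}\sum_{i=1}^{\ell_0}G_{(t-im,\,t-(i-1)m]}(x_{t-im})$.
2. Let $f=G_w(x_{t-\ell_0})$, where $w_{t+u}=1/(u\Lambda)$ for $m<u\le N$ and $\Lambda=\sum_{m<u\le N}1/u$. Call $j$ a *suspect* if $(1-2z(j))(f(j)-z(j))\ge1-2\delta$.
3. Set $x_t(j)=\mathrm{Ref}(x_{t-\ell_0};t,\ell_0,k_0)(j)$ for suspects, and $x_t(j)=z(j)$ for all other coordinates.

The first operation repairs old mistakes. The second finds the coordinates that change, and the third decides whether they changed before or after $t$. An advance uses samples up to time $t+N$.

*Schedule:* Restart at each multiple $n_0\ge4C_0K$ of $K$. Let $t_0$ be the largest multiple of $\ell_0$ not exceeding $n_0-C_0K$. Run acquisition at the multiples of $\ell_0$ in $[t_0-\ell_0m,t_0]$. Then advance in steps of $\ell_0$ as far as the data permit. For $n_0<n\le n_0+K$, output $\hat\theta_n=x_t$, where $t$ is the largest multiple of $\ell_0$ with $t+N<n$.

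### C. Analysis of the Algorithm

Fix $n_0$. Call the parameter path *regular* if every interval of length $L\ge\ell_0$ in $[n_0-3C_0K,n_0+2K]$ has the following two properties.

**(R1)** It contains at most $(1+\delta)\varepsilon L$ switches.

**(R2)** At most $4\varepsilon L^2/K+\log^2K$ coordinates switch more than once in it.

By Azuma's inequality, (R1) fails for a given interval with probability at most $e^{-\delta^2\varepsilon^2L/2}$. As long as at most $2\varepsilon L$ switches have occurred in the interval, a repeated switch has conditional probability at most $2\varepsilon L/K$ per step. The number $X$ of repeats up to that time thus satisfies $Ee^X\le e^{4\varepsilon L^2/K}$. Markov's inequality and a union bound over intervals show that the path is regular with probability $1-O(K^{-9})$.

From now on we condition on a regular path. The regressors and the noise keep their law.

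We have
$$G_w(x)=\sum_sw_s\theta_s+\sum_sw_s\nu_s(x),\qquad \nu_s(x)=\varphi_s(\varphi_s'\Delta+e_s)-\Delta,\quad\Delta=\theta_s-x .$$
We call the second sum the *noise* of the step. For fixed $x$ and $a\in\mathbb R^K$, put $v=\sigma^2+|\Delta|^2$. If $2|a|\sqrt v<1$, then
$$\log Ee^{a'\nu_s(x)}\le\frac{|a|^2v+(a'\Delta)^2}{2(1-2|a|\sqrt v)}. \tag{17}$$
Indeed, $a'\nu_s(x)$ is a centered product of two jointly Gaussian variables. It has the law of $\alpha_+(X_+^2-1)+\alpha_-(X_-^2-1)$, where $X_\pm$ are independent standard normal variables and $\alpha_\pm=(a'\Delta\pm|a|\sqrt v)/2$. Now use $\log Ee^{\alpha(X^2-1)}\le\alpha^2/(1-2|\alpha|)$. When $|a|\sqrt v\le1/4$, the right side of (17) is at most $2|a|^2v$.

We measure errors by a distance that charges less for coordinates with a switch near the current time. Let $\tau_j$ be the distance from $t$ to the nearest switch of $j$, possibly infinite. Define
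$$\omega_j=\log_2\Big(2+\frac{\min\{\tau_j,K\}}{\ell}\Big),\qquad W_{t,\ell}(x)=\sum_{j:\,x(j)\ne\theta_t(j)}\omega_j .$$
We call $\omega_j$ the *weight* of $j$. Since $\omega_j\ge1$, $W_{t,\ell}$ dominates the Hamming distance. Halving $\ell$, or shifting $t$ by $\ell$, at most doubles each weight. With (R1), this gives
$$W_{t,\ell/2}(x)\le2W_{t,\ell}(x),\qquad W_{t+\ell,\ell}(x)\le2W_{t,\ell}(x)+4\varepsilon\ell. \tag{18}$$
For a refinement with parameters $(t,\ell,k)$, call $j$ *resolved* if $\min\{\tau_j,K\}\le8^k\ell$.

**Lemma 12:** The absolute constant $\eta$ can be chosen so that the following holds for large $K$. Let $(t,\ell,k)$ be any triple used by the algorithm in the period that starts at $n_0$. With probability at least $1-e^{-\eta\ell}$, simultaneously for all $x\in\{0,1\}^K$ with $W_{t,\ell}(x)\le\eta\ell$, the resolved coordinates in which $\mathrm{Ref}(x;t,\ell,k)$ differs from $\theta_t$ have total weight at most $\eta\ell/6$.

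*Proof:*

*Step 1: Counting.* Distinct coordinates switch at distinct times, so
$$\sum_j4^{-\omega_j}\le\sum_{u\in\mathbb Z}(2+|u|/\ell)^{-2}+K(2+K/\ell)^{-2}\le2\ell .$$
Since $\omega_j\ge1$ and $4\eta\le1$, it follows that $\sum_j\eta^{\omega_j}\le8\eta\ell$. The number of coordinate sets of weight at most $\eta\ell$ is therefore at most
$$\eta^{-\eta\ell}\prod_j(1+\eta^{\omega_j})\le(e^8/\eta)^{\eta\ell}. \tag{19}$$

*Step 2: Exceptional coordinates.* Call $j$ exceptional if $\tau_j<16\ell$, or if it switches more than once within distance less than $2^k\ell$ of $t$. By (R1), coordinates of the first kind have total weight at most $5\cdot64\varepsilon\ell$.

If $k=4$, the second kind is contained in the first. If $k>4$, then $k\le k(\ell)$ implies $8^{k-1}\ell\le K$. By (R2), coordinates of the second kind then have total weight at most
$$(k+1)(128\,\varepsilon\ell\,2^{-k}+\log^2K)\le24\varepsilon\ell+O(\log^3K).$$
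For large $K$, the total exceptional weight is thus at most $345\varepsilon\ell\le\eta\ell/24$.

For a nonexceptional $j$, put $h_j=\min\{k,\lfloor\log_2(\tau_j/\ell)\rfloor\}\ge4$. Coordinate $j$ equals $\theta_t(j)$ throughout the windows with $|i|\le h_j$. If $j$ is also resolved, then $\omega_j\le4h_j$.

*Step 3: Noise in one window.* Fix $x$ with $W_{t,\ell}(x)\le\eta\ell$. In a window of length $L$, (R1) gives $v\le\sigma^2+\eta\ell+4\varepsilon L\le2\eta L$.

Let $S$ be a set of at most $\ell$ coordinates, and put $\lambda=1/(6\sqrt\eta)$. Let $a$ have entries $\pm\lambda/L$ on $S$ and zeros elsewhere. Then $|a|\sqrt v\le1/4$, and the bounds (17), summed over the window, total at most $|S|/9$. By Chernoff's bound and a union bound over signs, the probability that the noise has magnitude at least $1/2$ in every coordinate of $S$ is at most $q^{|S|}$, where
$$q=3e^{-1/(12\sqrt\eta)} .$$
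Different windows are independent.

*Step 4: Wrong outputs.* Let $j$ be nonexceptional. Its true values on the windows form a string with at most one change. If a window contains the switch, we assign it either value.

Suppose that the output for $j$ is wrong. The fitted string is constant on one side of position $-1$, so it differs from the true string in some number $d\ge h_j$ of positions. The fitted string is at least as close to the observed bits as the true string is. Hence the observed bits differ from the true ones in at least $d/2$ of these positions. The noise therefore has magnitude at least $1/2$ in at least $d/2-1\ge d/4$ of them.

At most four strings with at most one change lie at a given distance $d$ from the true string. For each, there are at most $2^d$ choices of the noisy positions. If $2q^{1/4}\le1/2$, then
$$\sum_{d\ge h}4\cdot2^dq^{d/4}\le(4q^{1/4})^h\qquad(h\ge4).$$
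Combining this with Step 3, for every set $S$ of at most $\ell$ nonexceptional coordinates,
$$P(\text{all outputs in }S\text{ are wrong})\le(4q^{1/4})^{\sum_{j\in S}h_j}. \tag{20}$$

*Step 5: Union bound.* If the conclusion fails for some $x$, then the wrong, resolved, nonexceptional coordinates have weight greater than $\eta\ell/8$. Each weight is $O(\log K)$, so some subset $S$ of them has weight in $(\eta\ell/8,\eta\ell]$. For this subset, $\sum_{j\in S}h_j\ge\eta\ell/32$. Apply (19) both to $S$ and to the error set of $x$. By (20), and provided $4q^{1/4}\le1$, the failure probability is at most
$$\big[(e^8/\eta)^2(4q^{1/4})^{1/32}\big]^{\eta\ell}.$$
The bracket tends to zero with $\eta$. Choose $\eta$ so that $2q^{1/4}\le1/2$ and the bracket is at most $e^{-1}$. ∎

*Proof of Theorem 10:* Call $x_t$ *good* if $W_{t,\ell_0}(x_t)\le\eta\ell_0/4$. We show that all estimates in the period are good. The events used below are defined from the true path and the signals, and do not refer to the estimates. Reuse of the samples therefore causes no dependence problem.

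*Step 1: Acquisition.* At the first value of $\ell$ we have $W_{t,\ell}(0)\le2K\le\eta\ell$. Every coordinate is resolved, because $8^{k(\ell)}\ell\ge K$. On the event of Lemma 12, a refinement gives $W_{t,\ell}\le\eta\ell/6$. By (18), the result satisfies the hypothesis of the lemma at scale $\ell/2$. By induction, acquisition returns a good estimate.

For Steps 2–5, consider an advance to time $t$, and suppose that the preceding estimates are good. By (18),
$$W_{t,\ell_0}(x_{t-\ell_0})\le\eta\ell_0. \tag{21}$$

*Step 2: Replacing the references by true states.* In operations 1 and 2 of the advance, each block LMS step has $\max_sw_s\le1/m$. Moreover,
$$G_w(x)-G_w(\tilde x)=\Big(I-\sum_sw_s\varphi_s\varphi_s'\Big)(x-\tilde x).$$
Apply (17) with $\sigma=0$, with $\Delta$ a coordinate vector, and with $a$ a multiple of a coordinate vector. It shows that each entry of this matrix is at most $m^{-1/2}\log K$ in magnitude, except with probability $2e^{-(\log K)^2/8}$.

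Changing the reference in at most $\ell_0$ coordinates thus changes each coordinate of $G_w$ by at most $\ell_0m^{-1/2}\log K=o(1)$. We may therefore replace $x_{t-im}$ by $\theta_{t-im}$ in operation 1, and $x_{t-\ell_0}$ by $\theta_t$ in operation 2, with a uniform error of $o(1)$.

*Step 3: The backward estimate.* After this replacement, the noise in one coordinate of operation 1 is an average of $\ell_0m$ independent terms, each with $v\le2m$. By (17), its log moment generating function at $\pm\lambda$ is at most $4\lambda^2/\ell_0$ for $\lambda=\ell_0/32$. It exceeds $1/4$ in magnitude with probability at most $2e^{-\ell_0/256}$. Hence, with probability $1-O(K^{-9})$,
$$z(j)=\theta_t(j)\quad\text{for every }j\text{ that does not switch in }(t-\ell_0m,t]. \tag{22}$$

*Step 4: The forward test.* Let $\nu=\sum_uw_{t+u}\nu_{t+u}(\theta_t)$, and put $n_1=\lceil10/\delta^2\rceil$. Let $a$ have entries $\pm1$ on a set $S$ of $n_1$ coordinates and zeros elsewhere.

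At lag $u>m$ we have $v\le\sigma^2+(1+\delta)\varepsilon u$ and $(a'\Delta)^2\le n_1^2$. For $\lambda=O(\log K)$, the quantity $\lambda w_{t+u}|a|\sqrt v$ is $O(m^{-1/2})$. Since $\sum_uuw_{t+u}^2=1/\Lambda$, (17) gives
$$\log Ee^{\lambda a'\nu}\le(1+\delta+o(1))\,\frac{n_1\varepsilon\lambda^2}{2\Lambda}.$$
We have $\Lambda=(\gamma-o(1))\log K$. Taking $\lambda=b\Lambda/((1+\delta)\varepsilon)$ and summing over signs, we obtain, for each fixed $b>0$,
$$P\big(|\nu(j)|\ge b\text{ for all }j\in S\big)\le K^{-n_1b^2\Gamma+o(1)} .$$

Now take union bounds over $S$, and use (16) and $\Gamma>1$. With probability $1-O(K^{-9})$, both of the following hold.

- Fewer than $n_1$ of the $K$ coordinates have $|\nu(j)|\ge1-3\delta$.
- Fewer than $n_1$ of the at most $\ell_0m=K^{o(1)}$ coordinates that switch in $(t-\ell_0m,t]$ have $|\nu(j)|\ge\delta$.

*Step 5: The new estimate is good.* A wrong coordinate of $x_t$ is of one of three kinds.

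First, it may be a resolved suspect. By (21) and Lemma 12, these coordinates have total weight at most $\eta\ell_0/6$.

Second, it may be an unresolved suspect. Such a coordinate has no switch within distance $N$ of $t$. By (22), $z(j)=\theta_t(j)$, and so $f(j)=z(j)+\nu(j)+o(1)$. Thus $|\nu(j)|\ge1-3\delta$. There are fewer than $n_1$ such coordinates.

Third, it may be a nonsuspect with $z(j)\ne\theta_t(j)$. By (22), it switched in $(t-\ell_0m,t]$. By (R2), at most $2\log^2K$ such coordinates switch again in $(t,t+N]$. For the others, $f(j)=\theta_t(j)+\nu(j)+o(1)$, and failing the test forces $|\nu(j)|\ge\delta$. There are fewer than $n_1$ of these.

Each weight is $O(\log K)$. For large $K$ we conclude that
$$W_{t,\ell_0}(x_t)\le\eta\ell_0/6+O(\log^3K)\le\eta\ell_0/4 .$$

*Step 6: Error and cost.* One period contains $m+1$ acquisitions and $O(K/\ell_0)$ advances. With probability $1-O(K^{-8})$, the path is regular and all the above events hold. In that case, for $n_0<n\le n_0+K$,
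$$|\theta_n-\hat\theta_n|^2\le\eta\ell_0/4+2\varepsilon(N+\ell_0)\le K^\gamma/2 .$$
Otherwise the squared error is at most $K$. This proves the error bound.

An acquisition costs $O(K^2\log K)$ operations and an advance costs $O(KN)$. A period of $K$ samples therefore costs $O(K^{2+\gamma})$. Only the last $O(K)$ samples need to be stored. ∎

## V. EXAMPLES: USER ACTIVITY AND LARGE SLOW HMMS

### A. User Activity Under Admission Control

We add a controller to Example 1. At each instant, with probability $\varepsilon$, a uniformly chosen user asks to switch. The controller may refuse, by any possibly randomized rule based on the request and on past activity. The rule does not use the received signals. Let
$$\bar\varepsilon=\limsup_{T\to\infty}\frac1T\sum_{n<T}P(\theta_{n+1}\ne\theta_n)$$
be the rate of granted requests.

**Corollary 13:** Under (A1) and for fixed $\varepsilon<1/2$, we have $\sigma^2+D^*\asymp K^{2\bar\varepsilon}$, uniformly in $K$ and in the controller.

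Suppose further that every request is granted, that the regressors are independent $N(0,I)$ vectors, and that $0<\varepsilon\le\varepsilon_0$. Then the least long-run mean-square error is $K^{2\varepsilon+o(1)}$ as $K\to\infty$. This order is attained at an average cost of $K^{1+2\varepsilon+o(1)}$ operations per sample.

*Proof:* Condition (A3) holds with $p_j=1/K$. The conditional entropy of $\theta_{n+1}$ given $\theta^n$ lies between $P(\theta_{n+1}\ne\theta_n)\log K$ and the same quantity plus $\log2$. Hence $\bar\varepsilon\log K\le H\le\bar\varepsilon\log K+\log2$, and Theorem 9 gives the first claim. For the second, Remark 4 gives the lower bound. Theorem 10 gives the upper bound when $\gamma$ decreases to $2\varepsilon$ sufficiently slowly with $K$. ∎

Thus the admission policy affects the error exponent only through the rate of changes that it permits.

### B. Comparison With Linear Trackers

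Call a tracker *linear* if $\hat\theta_n$ is an affine function of $y^{n-1}$ whose coefficients may depend on the regressors. This class contains LMS with any deterministic step sizes, its iterate averages, recursive least squares, and the Kalman filter.

**Proposition 14:** In Example 1, assume (A1), let $K\ge2$ and $0<\varepsilon\le1/2$, and let the initial state be uniform. Every linear tracker satisfies $E|\theta_n-\hat\theta_n|^2\ge\varepsilon K/12$ for $n>K/2$.

*Proof:* Condition on the regressors. With $\lambda=1-2\varepsilon/K$, we have $\mathrm{Cov}(\theta_n,\theta_s)=\frac14\lambda^{|n-s|}I$. Let $L=\lfloor K/2\rfloor$ and $\zeta=\theta_n-\lambda^L\theta_{n-L}$. Then
$$\mathrm{Cov}(\zeta)=\mathrm{Cov}(\theta_n,\zeta)=vI,\qquad v=\tfrac14(1-\lambda^{2L})\ge\varepsilon/6 .$$
The vector $\zeta$ is uncorrelated with $y_s$ for $s\le n-L$. So $\mathrm{Cov}(\hat\theta_n,\zeta)$ has rank at most $L$. Bessel's inequality, with $\|\cdot\|_F$ the Frobenius norm, gives
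$$E|\theta_n-\hat\theta_n|^2\ge v^{-1}\big\|vI-\mathrm{Cov}(\hat\theta_n,\zeta)\big\|_F^2\ge v(K-L)\ge\varepsilon K/12 .\qquad∎$$

For fixed $\varepsilon\le\varepsilon_0$ and standard Gaussian regressors, linear tracking therefore loses a factor of at least $K^{1-2\varepsilon-o(1)}$ in mean-square error.

### C. Slow Chains on Arbitrary State Sets

**Corollary 15:** Assume (A1). Let $\theta_n$ be a finite Markov chain with transition matrix $I+\varepsilon Q$, where $|q_{ii}|\le1$. Suppose that each state can jump to at most $L\ge1$ others, and that jumps have length at most $b\sigma$. Then
$$\sigma^2+D^*\le4e(1+2\pi M^2)\,\sigma^2\,\big((1+b)L\big)^{2\varepsilon}.$$

*Proof:* Use (9) with $\mathcal I\le H\le\log2+\varepsilon\log L$ and $\beta\le\varepsilon\log(1+b)$. ∎

Neither the dimension nor the total number of states appears in this bound. For the semi-Markov hypermodels of Example 2, Theorem 5 applies without change, and so does Theorem 9 whenever (A3) holds with $\varepsilon<1/2$.

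## VI. FURTHER REMARKS AND EXTENSIONS

*1) The Error Criterion:* The least mean-square error is not determined by $\mathcal R$. Take standard Gaussian regressors and $\varepsilon\le\varepsilon_0$. Let the controller of Section V-A toss one fair coin at the start, and then grant either all requests or none. Then $\mathcal R=(\varepsilon/2)\log K+O(1)$, while the mean-square error is at least of order $K^{2\varepsilon}$. Example 1 with rate $\varepsilon/2$ has the same $\mathcal R$ up to a constant, but its least mean-square error is $K^{\varepsilon+o(1)}$.

*2) The Range of $\varepsilon$:* Theorem 9 fails for $\varepsilon>1/2$, since in Example 1 we have $D^*\le K$ and $e^{2H}\ge K^{2\varepsilon}$. Theorem 10 is asymptotic in $K$, and the constant $\varepsilon_0$ given by its proof is very small. We have not determined whether a polynomial-time tracker attains the exponent $2\varepsilon$ for every $\varepsilon<1/2$.

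*3) The Regressors:* The density bound in (A1) excludes discrete regressors, tapped delay lines with more than one tap, and the constant regressor of a conventional HMM. Some such condition is needed, because $\mathcal R$ does not detect directions that the regressors never measure. Which form the law takes for binary spreading sequences and for delay-line regressors remains open.

## REFERENCES

[1] G. Yin and V. Krishnamurthy, "LMS algorithms for tracking slow Markov chains with applications to hidden Markov estimation and adaptive multiuser detection," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[4] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

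[5] G. K. Golubev, "On filtering for a hidden Markov chain under square performance criterion," *Probl. Inf. Transm.*, vol. 36, 2000.

[6] Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, and M. Muehlebach, "Why linear recurrent memory works in partially observable reinforcement learning," arXiv:2605.31261, 2026.

[7] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905, 2026.

[8] E. Biglieri and M. Lops, "Multiuser detection in a dynamic environment, Part I: User identification and data detection," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[10] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

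[11] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[12] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[13] M. Zakai and J. Ziv, "Lower and upper bounds on the optimal filtering error of certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[14] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[15] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, 2006.

[16] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[17] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

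[18] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[19] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[20] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[21] B. Ya. Ryabko, "Twice-universal coding," *Probl. Inf. Transm.*, vol. 20, 1984.

[22] P. Elias, "Interval and recency rank source coding: Two on-line adaptive variable-length schemes," *IEEE Trans. Inf. Theory*, vol. 33, 1987.
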